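\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Finite-Sample Bound for Off-Policy\\
Natural Actor-Critic with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
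We give a short, self-contained proof of the finite-sample bound of Chen,
Khodadadian and Maguluri for off-policy natural actor-critic with linear function
approximation, and hence of its $\tilde{\mathcal{O}}(\epsilon^{-3})$ sample
complexity. For the actor, we sum one two-sided inequality for the log-partition
function of the policy. For the critic, we append a constant coordinate to the
error, after which the effect of Markovian sampling is a single quadratic form.
The proof uses no stochastic approximation theorem, performance difference lemma
or mirror descent inequality. It also improves three of the four constants and
allows every critic stepsize in $(0,1]$. The remaining constant is unchanged for
rewards in $[0,1]$. For rewards in $[-1,1]$ we show that its printed value $2$
must be replaced by $3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Actor-critic methods solve a reinforcement learning problem by alternating between
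two tasks. A critic estimates the $Q$-function of the current policy, and an actor
uses the estimate to improve that policy. In natural actor-critic (NAC), the
improvement is a natural policy gradient (NPG) step.

Often the only data is one trajectory of a fixed behavior policy, and the
$Q$-function has to be represented by a few features. One-step temporal difference
(TD) learning may diverge in this off-policy setting. Chen, Khodadadian and
Maguluri \cite{CKM} showed that an $n$-step critic is stable once $n$ is large.
Their main result \cite[Theorem 2.2]{CKM} bounds the optimality gap of the
resulting NAC algorithm, assuming only that the behavior policy explores.

Their argument adapts the NPG analysis of \cite{AKLM} to inexact evaluation, and
imports the convergence of the critic from a theorem on nonlinear Markovian
stochastic approximation (SA) \cite{CZDCM}. In this paper we prove the result
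directly from the Bellman equations and the Markov property. The whole proof,
including the SA estimate, is Section~\ref{sec:proof}.

\subsection{Main Contributions}

\textbf{One Inequality for the Actor.} Let $\psi_t(s)$ be the log-partition
function of the $t$-th policy, divided by the actor stepsize. With an exact
critic, convexity gives $V^{\pi_t}\le\psi_{t+1}-\psi_t\le V^{\pi_{t+1}}$ at every
state. The outer terms express policy improvement, and the middle term telescopes
to give the $\mathcal{O}(1/T)$ rate. Critic errors only add scalars to the two
sides. No visitation distribution or divergence between policies appears.

\textbf{One Quadratic Form for the Critic.} With a constant coordinate appended,
the TD error obeys $z_{k+1}=(I+\alpha G_k)z_k$ for bounded matrices $G_k$. Additive
and multiplicative noise are then the same object, and $\|z_k\|_2$ changes by a
factor $1+\mathcal{O}(\alpha)$ per step on every sample path. A single estimate
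closes the mean-square recursion, with no preliminary proof that the iterates stay
bounded.

\textbf{The Finite-Sample Bound.} We recover the bound of \cite{CKM} for the same
algorithm and with the same dependence on every parameter. The constants $4,4,44$
in its three critic-related terms become $2,2,13$. We also determine the correct
constant in the actor term when rewards may have both signs.

\subsection{Related Literature}\label{subsec:literature}

We are not aware of a later reproof of \cite[Theorem 2.2]{CKM} as a whole, but both
halves of the analysis have been revisited. Table~\ref{table} lists the steps taken
by the closest arguments.

\textbf{NPG Methods.} The $\mathcal{O}(1/T)$ analysis of \cite{AKLM} applies the
performance difference lemma twice. The logarithm of its normalizer is, up to
scaling and a baseline, our increment $\psi_{t+1}-\psi_t$. Xiao \cite{Xiao} covers
general mirror maps and inexact evaluation through a three-point inequality. Arguments
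based on Bellman operators appear in \cite{CM,JPR} for adaptive stepsizes and in
\cite{LLW} for a variant with TD evaluation. With its larger stepsizes, \cite{CM}
reaches $\tilde{\mathcal{O}}(\epsilon^{-2})$ samples. Closest to our actor analysis
is that of Nanda and Chen \cite{NC}. They recast NPG as smoothed policy iteration on
averaged $Q$-functions, and obtain geometric rates for increasing stepsizes without
a sampled critic.

The log-partition function is the classical potential for exponential weights
\cite{CBL}, and related summation arguments occur in regularized dynamic programming
\cite{AGK,Vieillard,MN}. Our bound on the largest drop in value follows the analysis
of approximate policy iteration in \cite[Section 6.2]{BT}.

\textbf{TD-Learning.} Conditioning one mixing time into the past is the method of
\cite{BRS} for projected TD and of \cite{SY,CZDCM} without projection. We borrow it,
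together with the idea of Srikant and Ying \cite{SY} of comparing iterates pathwise
over that window. What we add is to run this comparison in homogeneous coordinates,
a standard device for affine maps, where it takes a few lines. The simplest earlier
treatment that we know is due to Mitra \cite{Mitra}, who first bounds the iterates
by induction. Other approaches use stability theorems for random matrix products
\cite{DMNSW}, the Poisson equation \cite{HKM} or, for martingale noise, averaging of
the noise \cite{Chandak}. The observation that a large $n$ stabilizes the mean
update is taken from \cite{CKM}, and the Pythagorean bound on its fixed point goes
back to \cite{TVR}.

\begin{table}[t]
\centering\small
\caption{Intermediate steps in the closest analyses}\label{table}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|p{10cm}|}
\hline
Part & Reference & Steps\\
\hline
Actor & \cite{CKM} & Four lemmas, two uses of the performance difference lemma,
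telescoping of KL divergences\\
& \cite{Xiao} & Three-point inequality, two uses of the performance difference
lemma, telescoping of Bregman divergences\\
& \cite{NC} & Reformulation by smoothed Bellman operators, improvement lemma,
error recursion\\
& This work & Inequality \eqref{eq:sandwich}, summed over $t$\\
\hline
Critic & \cite{CKM} & Mean drift, mixing of an auxiliary chain of paths, the SA
theorem of \cite{CZDCM}\\
& \cite{Mitra} & Mean drift, burn-in, displacement lemma, four-term noise
decomposition, boundedness by induction, second pass for the rate\\
& This work & Mean drift, burn-in, inequality \eqref{eq:noise}\\
\hline
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

Sections~\ref{subsec:prelim}--\ref{subsec:actor} recall the model and the algorithm
of \cite{CKM}. Sections~\ref{subsec:bounds} and~\ref{subsec:sc} state the guarantees.

\subsection{Preliminaries}\label{subsec:prelim}

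Fix a Markov decision process with finite state space $\cS$, finite action space
$\cA$ with $|\cA|\ge2$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and
rewards $|\cR(s,a)|\le1$. Let $\Delta=\max\cR-\min\cR\le2$. Write
\[
(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad (\pi Q)(s)=\sum_a\pi(a|s)Q(s,a).
\]
The discounted value functions of a policy $\pi$, and those of an optimal policy,
satisfy the Bellman equations
\[
Q^\pi=\cR+\gamma PV^\pi,\quad V^\pi=\pi Q^\pi,\qquad
Q^*=\cR+\gamma PV^*,\quad V^*=\max_aQ^*(\cdot,a).
\]
Inequalities between functions are pointwise, and scalars stand for constant
functions. In particular $0\le V^*-V^\pi\le\Delta/(1-\gamma)$. For a distribution
$\mu$ on $\cS$, let $V(\mu)=\sum_s\mu(s)V(s)$.

The features $\phi(s,a)\in\R^d$ satisfy $\|\phi(s,a)\|_1\le1$ and form the rows of
a matrix $\Phi$ of rank $d$. A $Q$-function is approximated by $\Phi w$, and
policies have the form $\pi_\theta(a|s)\propto\exp(\phi(s,a)^\top\theta)$. The data
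is one trajectory $\{(S_k,A_k)\}$ of a behavior policy $\pi_b$, started anywhere.

\begin{assumption}\label{as}
All the probabilities $\pi_b(a|s)$ are positive, and the transition matrix $P_b$ of
$\{S_k\}$ is irreducible and aperiodic.
\end{assumption}

Let $\mu_b$ be the stationary distribution of $P_b$. Put
$\kappa(s,a)=\mu_b(s)\pi_b(a|s)$, $\kappa_{\min}=\min\kappa$ and
$\cK=\operatorname{diag}(\kappa)$. Let $\lambda_{\min}$ be the least eigenvalue of
$\Phi^\top\cK\Phi$. It lies in $(0,1]$, since this matrix is positive definite with
trace at most $1$. Finally, $\Pi$ is the orthogonal projection onto the range of
$\Phi$ for the norm $\|v\|_\kappa^2=v^\top\cK v$.

\subsection{The Off-Policy Multi-Step Critic}\label{subsec:critic}

Fix a target policy $\pi$, an integer $n\ge1$ and a stepsize $\alpha>0$. Let
$\phi_k=\phi(S_k,A_k)$ and
$\rho_{k,i}=\prod_{j=k+1}^{k+i}\pi(A_j|S_j)/\pi_b(A_j|S_j)$, with $\rho_{k,0}=1$.
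Starting from $w_0\in\R^d$, the critic iterates
\begin{equation}\label{eq:critic}
w_{k+1}=w_k+\alpha(B_kw_k+b_k),
\end{equation}
where
\[
B_k=\phi_k(\gamma^n\rho_{k,n}\phi_{k+n}-\phi_k)^\top,\qquad
b_k=\phi_k\sum_{i=0}^{n-1}\gamma^i\rho_{k,i}\cR(S_{k+i},A_{k+i}).
\]
This is the update analyzed in \cite[Section 3.1]{CKM}, with its temporal
differences summed.\footnote{The product of importance ratios is indexed differently
in the pseudocode of \cite[Algorithm 1]{CKM}. We follow the operator used in the
proofs there.} Its target $w_\pi$ is the solution of the projected Bellman equation
\begin{equation}\label{eq:pbe}
\Phi w=\Pi\cT_\pi^n(\Phi w),\qquad\text{where }\cT_\pi Q=\cR+\gamma P\pi Q.
\end{equation}

\subsection{The Off-Policy NAC Algorithm}\label{subsec:actor}

The actor starts from the uniform policy, $\theta_0=0$, and uses a stepsize
$\beta\ge\log|\cA|$. (The proof in \cite[Appendix B.2]{CKM} uses the uniform start
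and $\beta=\log|\cA|$.) Write $\pi_t=\pi_{\theta_t}$. Round $t=0,1,\dots$ has two
steps.
\begin{enumerate}
\item Run $K$ iterations of \eqref{eq:critic} from $w_0=0$ with target policy
$\pi_t$, on the samples with indices $t(K+n)\le k<(t+1)(K+n)$. Call the result
$\hat w_t$.
\item Set $\theta_{t+1}=\theta_t+\beta\hat w_t$.
\end{enumerate}
The output is $\pi_{\hat T}$, where $\hat T$ is uniform on $\{0,\dots,T-1\}$ and
independent of the data.

\subsection{Finite-Sample Convergence Guarantees}\label{subsec:bounds}

As in \cite{CKM}, fix $\gamma_c\in(0,1)$ and take $n$ so large that
\begin{equation}\label{eq:n}
\gamma^n\le\gamma_c\sqrt{\kappa_{\min}}.
\end{equation}
Define
\begin{gather*}
\ell=(1-\gamma_c)\lambda_{\min},\qquad
t_\alpha=\min\Big\{k\ge0:\max_s\|P_b^k(s,\cdot)-\mu_b\|_{\mathrm{TV}}\le\alpha\Big\},
\qquad\tau=t_\alpha+n+1,\\
f_\pi=\sum_{i=0}^n\Big(\gamma\max_{s,a}\frac{\pi(a|s)}{\pi_b(a|s)}\Big)^i,\qquad
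f_{\max}=\sum_{i=0}^n\Big(\gamma\max_{s,a}\frac1{\pi_b(a|s)}\Big)^i.
\end{gather*}
Thus $\ell\le1\le f_\pi\le f_{\max}$ and $\tau\ge2$. We begin with the critic.

\begin{theorem}\label{thm:critic}
Let Assumption~\ref{as} and \eqref{eq:n} hold, and let
$\alpha\tau\le\ell/(40f_\pi^2)$. Then, for every initial state and every $k\ge\tau$,
\[
\E\|w_k-w_\pi\|_2^2\le c_1(1-\alpha\ell)^{k-\tau}
+40f_\pi^2(1+\|w_\pi\|_2)^2\,\frac{\alpha\tau}{\ell},
\]
where $c_1=(\|w_0\|_2+\|w_0-w_\pi\|_2+1)^2$.
\end{theorem}

\begin{remark}
This is the mean-square bound of \cite[Theorem 2.1]{CKM}, with $40$ in place of
$114$. It is proved in \cite[Appendix A.2]{CKM} for
$\alpha\tau\le\ell/(114f_\pi^2)$, although the stepsize condition in its statement
has no factor $\lambda_{\min}$. The difference has no effect on the main theorem
below, which holds for all $\alpha\le1$. Diminishing stepsizes play no part in the
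main theorem, and we do not treat them.
\end{remark}

Let $\xi=\sup_\theta\|Q^{\pi_\theta}-\Phi w_{\pi_\theta}\|_\infty$ and
$c_3=1+\sup_\pi\|w_\pi\|_2$.

\begin{theorem}\label{thm:NAC}
Let Assumption~\ref{as} and \eqref{eq:n} hold. For all $\alpha\in(0,1]$, $K\ge\tau$,
$T\ge1$ and every distribution $\mu$,
\begin{align*}
V^*(\mu)-\E[V^{\pi_{\hat T}}(\mu)]\le{}&
\underbrace{\frac{1+\Delta}{(1-\gamma)^2T}}_{\cE_1:\text{ actor}}
+\underbrace{\frac{2\xi}{(1-\gamma)^2}}_{\cE_2:\text{ approximation}}\\
&+\underbrace{\frac{2c_3(1-\alpha\ell)^{(K-\tau)/2}}{(1-\gamma)^2}}_{\cE_3:\text{ critic bias}}
+\underbrace{\frac{13c_3f_{\max}}{(1-\gamma)^2}\sqrt{\frac{\alpha\tau}{\ell}}}_{\cE_4:\text{ critic variance}}.
\end{align*}
Moreover, $\sup_\pi\|w_\pi\|_2\le2/((1-\gamma)\sqrt\ell)$.
\end{theorem}

In \cite[Theorem 2.2]{CKM} the four constants are $2,4,4,44$, and ours are
$1+\Delta,2,2,13$. For rewards in $[0,1]$, each of our terms is therefore at most
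its counterpart. The statement in \cite{CKM} also admits rewards in $[-1,1]$, but
its proof bounds a difference of two values by $1/(1-\gamma)$, which can fail for
such rewards. Our first constant is then at most $3$. Appendix~\ref{ap:sharp} shows
that no smaller constant is valid when $\beta=\log|\cA|$, and that the constant $2$
is restored when $\beta\ge\frac12|\cA|\log|\cA|$.

\subsection{Sample Complexity Analysis}\label{subsec:sc}

Balancing the terms gives the sample complexity of \cite{CKM}. The parameter
choices are in Appendix~\ref{ap:sc}. As in \cite{CKM}, $\tilde{\mathcal{O}}$ hides
logarithmic factors and the mixing constants of $P_b$.

\begin{corollary}\label{co:sc}
For $\epsilon\in(0,1/2)$, the algorithm attains
$V^*(\mu)-\E[V^{\pi_{\hat T}}(\mu)]\le\epsilon+2\xi/(1-\gamma)^2$ with
\[
\mathcal{O}\big(\epsilon^{-3}\log^2(1/\epsilon)\big)\,
\tilde{\mathcal{O}}\big(nf_{\max}^2(1-\gamma)^{-8}(1-\gamma_c)^{-3}\lambda_{\min}^{-3}\big)
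\]
samples.
\end{corollary}

\section{Proof of Theorems~\ref{thm:critic} and~\ref{thm:NAC}}\label{sec:proof}

In this section $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

\subsection{Proof of Theorem~\ref{thm:critic}}

We first identify the mean update. Let $\bar B$ and $\bar b$ be the expectations of
$B_0$ and $b_0$ when $S_0\sim\mu_b$.

\begin{proposition}\label{prop:mean}
Under Assumption~\ref{as} and \eqref{eq:n}, we have $x^\top\bar Bx\le-\ell\|x\|^2$
for all $x\in\R^d$. Equation \eqref{eq:pbe} has a unique solution $w_\pi$, which
satisfies $\bar Bw_\pi+\bar b=0$ and $\|w_\pi\|\le2/((1-\gamma)\sqrt\ell)$.
\end{proposition}

\begin{proof}
The weight $\rho_{0,i}$ changes the law of the actions $A_1,\dots,A_i$ from $\pi_b$
to $\pi$. Hence
\[
\bar Bw+\bar b=\Phi^\top\cK\big(\cT_\pi^n(\Phi w)-\Phi w\big),
\]
and this vanishes exactly when \eqref{eq:pbe} holds. Write
$\cT^n_\pi Q=Q^\pi+M(Q-Q^\pi)$ with $M=(\gamma P\pi)^n$. By \eqref{eq:n},
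$\|Mv\|_\kappa\le\gamma^n\|v\|_\infty\le\gamma_c\|v\|_\kappa$ for every $v$, so
\[
x^\top\bar Bx=(\Phi x)^\top\cK(M-I)\Phi x
\le-(1-\gamma_c)\|\Phi x\|_\kappa^2\le-\ell\|x\|^2 .
\]
Thus $\bar B$ is invertible, and $w_\pi$ exists and is unique. For
$v=\Phi w_\pi-Q^\pi$, equation \eqref{eq:pbe} reads $v=\Pi Mv-(I-\Pi)Q^\pi$. The two
terms are orthogonal, so
$\|v\|_\kappa^2\le\gamma_c^2\|v\|_\kappa^2+(1-\gamma)^{-2}$. Therefore
$\sqrt{\lambda_{\min}}\|w_\pi\|\le\|Q^\pi\|_\kappa+\|v\|_\kappa
\le2/((1-\gamma)\sqrt{1-\gamma_c})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Write $f=f_\pi$, and note that $\|B_k\|\le f$ and $\|b_k\|\le f$. Put
$c=1+\|w_\pi\|$ and
\[
z_k=\begin{pmatrix}w_k-w_\pi\\ c\end{pmatrix},\qquad
G_k=\begin{pmatrix}B_k&(B_kw_\pi+b_k)/c\\0&0\end{pmatrix}.
\]
Then $z_{k+1}=(I+\alpha G_k)z_k$ and $\|G_k\|\le L:=\sqrt2f$. The stepsize condition
gives $\alpha\tau L\le1/4$. By Proposition~\ref{prop:mean}, the stationary mean of
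$G_k$ is $\bar G=\operatorname{diag}(\bar B,0)$. Let $u_k=\E\|w_k-w_\pi\|^2$ and
$N_k=G_k-\bar G$. Expanding $\|z_{k+1}\|^2$ gives
\begin{equation}\label{eq:expand}
u_{k+1}\le(1-2\alpha\ell)u_k+2\alpha\,\E[z_k^\top N_kz_k]+\alpha^2L^2\,\E\|z_k\|^2 .
\end{equation}

Fix $k\ge\tau$. We bound the quadratic form by replacing $z_k$ with $y=z_{k-\tau}$.
Each step multiplies the norm by at least $1-\alpha L$, and
$(1-\alpha L)^\tau\ge3/4$. So $z_{k-\tau},\dots,z_k$ all have norm at most
$r:=\sqrt2\|z_k\|$, and hence $\|z_k-y\|\le\alpha\tau Lr$.

Let $\mathcal F$ be generated by the trajectory up to $S_{k-t_\alpha}$. The vector
$y$ uses no sample later than $k-\tau+n-1$, so it is $\mathcal F$-measurable. By the
Markov property, $\E[G_k\mid\mathcal F]$ is the average of $\E[G_0\mid S_0=s]$ over
$s\sim P_b^{t_\alpha}(S_{k-t_\alpha},\cdot)$, while $\bar G$ is its average over
$s\sim\mu_b$. Thus $\|\E[N_k\mid\mathcal F]\|\le2\alpha L$. Since $\|N_k\|\le2L$,
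\begin{equation}\label{eq:noise}
\E[z_k^\top N_kz_k]
\le\E[y^\top N_ky]+2L\,\E\big[\|z_k-y\|(\|z_k\|+\|y\|)\big]
\le(2\alpha L+4\alpha\tau L^2)\,\E[r^2].
\end{equation}

Insert this into \eqref{eq:expand}. We have $\E[r^2]=2(u_k+c^2)$ and
$8L+16\tau L^2+L^2\le20\tau L^2=40\tau f^2$, because $L\ge\sqrt2$ and $\tau\ge2$.
With the stepsize condition, this yields
\[
u_{k+1}\le(1-2\alpha\ell)u_k+40\alpha^2\tau f^2(u_k+c^2)
\le(1-\alpha\ell)u_k+40\alpha^2\tau f^2c^2 .
\]
Iterating from $k=\tau$ proves the theorem with $u_\tau$ in place of $c_1$.
Finally, by \eqref{eq:critic} the quantity $\|w_k-w_0\|+\|w_0\|+1$ grows by a factor
of at most $1+\alpha f$ per step, so it at most doubles in $\tau$ steps. Hence
$\|w_\tau-w_0\|\le\|w_0\|+1$ and $u_\tau\le c_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:NAC}}

The bound for the actor is deterministic and holds for arbitrary estimates.

\begin{proposition}\label{prop:actor}
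Let $\beta>0$ and $q_0,q_1,\ldots\in\R^{\cS\times\cA}$. Let
$\pi_t(a|s)\propto\exp(\beta\sum_{j<t}q_j(s,a))$ and
$e_t=\|q_t-Q^{\pi_t}\|_\infty$. Then
\[
D:=\max_s\sum_{t<T}\big(V^*(s)-V^{\pi_t}(s)\big)
\le\frac{\|V^*-V^{\pi_0}\|_\infty+\beta^{-1}\log|\cA|}{1-\gamma}
+\frac2{(1-\gamma)^2}\sum_{t<T}e_t .
\]
\end{proposition}

\begin{proof}
Write $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$, and set
\[
\psi_t(s)=\frac1\beta\log\sum_a\exp\Big(\beta\sum_{j<t}q_j(s,a)\Big),\qquad
\delta_t=\max_s\big(V_t(s)-V_{t+1}(s)\big).
\]
The function $x\mapsto\beta^{-1}\log\sum_a\exp(\beta x_a)$ is convex, and its
gradient at $\sum_{j<t}q_j(s,\cdot)$ is $\pi_t(\cdot|s)$. Hence
$\pi_tq_t\le\psi_{t+1}-\psi_t\le\pi_{t+1}q_t$. Also
$Q_t-e_t\le q_t\le Q_{t+1}+\gamma\delta_t+e_t$, since
$Q_t-Q_{t+1}=\gamma P(V_t-V_{t+1})$. Together these give
\begin{equation}\label{eq:sandwich}
V_t-e_t\;\le\;\psi_{t+1}-\psi_t\;\le\;V_{t+1}+\gamma\delta_t+e_t .
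\end{equation}
Comparing the outer terms shows that $\delta_t\le\gamma\delta_t+2e_t$, and so
$\gamma\delta_t+2e_t\le2e_t/(1-\gamma)$.

Now sum the right-hand inequality over $t<T$. Since
$\sum_{t<T}(Q^*-Q_t)=\gamma P\sum_{t<T}(V^*-V_t)\le\gamma D$, we obtain
\[
TV^*-\gamma D-\sum_{t<T}e_t\;\le\;\max_a\sum_{t<T}q_t(\cdot,a)\;\le\;\psi_T
\;\le\;\psi_0+\sum_{t<T}(V_{t+1}+\gamma\delta_t+e_t).
\]
Consequently,
\[
\sum_{t<T}(V^*-V_t)\le\gamma D+(V_T-V_0)+\psi_0+\frac2{1-\gamma}\sum_{t<T}e_t .
\]
Here $V_T\le V^*$ and $\psi_0=\beta^{-1}\log|\cA|$. Maximize over states and solve
for $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NAC}]
The bound on $w_\pi$ is in Proposition~\ref{prop:mean}. If
$\alpha\tau>\ell/(40f_{\max}^2)$, then $\cE_4>2/(1-\gamma)$, because
$13>2\sqrt{40}$. No optimality gap is that large, and the other terms are
nonnegative, so the theorem holds.

Otherwise, condition on the trajectory up to $S_{t(K+n)}$. This fixes $\pi_t$, and
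the samples of round $t$ form a trajectory of $\pi_b$ from that state.
Theorem~\ref{thm:critic} applies, with $c_1\le c_3^2$ because $w_0=0$. By
$\|\Phi x\|_\infty\le\|x\|$ and Jensen's inequality,
\[
\E\|\Phi\hat w_t-Q^{\pi_t}\|_\infty\le\xi+\E\|\hat w_t-w_{\pi_t}\|
\le\xi+c_3(1-\alpha\ell)^{(K-\tau)/2}+c_3f_{\max}\sqrt{40\alpha\tau/\ell}.
\]
Since $\theta_t=\beta\sum_{j<t}\hat w_j$, Proposition~\ref{prop:actor} holds on
every sample path with $q_t=\Phi\hat w_t$. Its first term is at most
$(1+\Delta)/(1-\gamma)^2$. The theorem now follows from
$V^*(\mu)-\E[V^{\pi_{\hat T}}(\mu)]\le\E[D]/T$.
\end{proof}

\section{Conclusion}

We have derived the finite-sample bound of \cite{CKM} from two estimates:
inequality \eqref{eq:sandwich} for the actor and inequality \eqref{eq:noise} for the
critic. The first rests on convexity and the Bellman equations. The second rests on
the mixing of the behavior chain and the fact that each update matrix is close to
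the identity. They give the $\tilde{\mathcal{O}}(\epsilon^{-3})$ sample complexity
for the original algorithm under the original exploration assumption.

\begin{thebibliography}{99}\small

\bibitem{AKLM} A.~Agarwal, S.~M. Kakade, J.~D. Lee and G.~Mahajan. On the theory of
policy gradient methods: Optimality, approximation, and distribution shift.
\emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{AGK} M.~G. Azar, V.~G\'omez and H.~J. Kappen. Dynamic policy programming.
\emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}.
Athena Scientific, 1996.

\bibitem{BRS} J.~Bhandari, D.~Russo and R.~Singal. A finite time analysis of temporal
difference learning with linear function approximation. \emph{COLT}, 2018.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

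\bibitem{Chandak} S.~Chandak. Concentration and mean-square bounds for contractive
stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

\bibitem{CKM} Z.~Chen, S.~Khodadadian and S.~T. Maguluri. Finite-sample analysis of
off-policy natural actor-critic with linear function approximation.
arXiv:2105.12540, 2021.

\bibitem{CM} Z.~Chen and S.~T. Maguluri. An approximate policy iteration viewpoint of
actor-critic algorithms. arXiv:2208.03247, 2022.

\bibitem{CZDCM} Z.~Chen, S.~Zhang, T.~T. Doan, J.-P. Clarke and S.~T. Maguluri.
Finite-sample analysis of nonlinear stochastic approximation with applications in
reinforcement learning. \emph{Automatica} 146, 2022.

\bibitem{DMNSW} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov and H.-T. Wai. On the
stability of random matrix product with Markovian noise: Application to linear
stochastic approximation and TD learning. arXiv:2102.00185, 2021.

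\bibitem{HKM} S.~U. Haque, S.~Khodadadian and S.~T. Maguluri. Tight finite time
bounds of two-time-scale linear stochastic approximation with Markovian noise.
arXiv:2401.00364.

\bibitem{JPR} E.~Johnson, C.~Pike-Burke and P.~Rebeschini. Optimal convergence rate
for exact policy mirror descent in discounted Markov decision processes.
arXiv:2302.11381, 2023.

\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, 2nd ed.
American Mathematical Society, 2017.

\bibitem{LLW} J.~Liu, W.~Li and K.~Wei. On the convergence of policy mirror descent
with temporal difference evaluation. arXiv:2509.18822, 2025.

\bibitem{Mitra} A.~Mitra. A simple finite-time analysis of TD learning with linear
function approximation. arXiv:2403.02476, 2024.

\bibitem{MN} A.~Moulin and G.~Neu. Optimistic planning by regularized dynamic
programming. arXiv:2302.14004, 2023.

\bibitem{NC} P.~Nanda and Z.~Chen. Natural policy gradient as doubly smoothed policy
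iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

\bibitem{SY} R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic
approximation and TD learning. \emph{COLT}, 2019.

\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference
learning with function approximation. \emph{IEEE Trans. Automat. Control} 42, 1997.

\bibitem{Vieillard} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos and
M.~Geist. Leverage the average: An analysis of KL regularization in reinforcement
learning. \emph{NeurIPS}, 2020.

\bibitem{Xiao} L.~Xiao. On the convergence rates of policy gradient methods.
arXiv:2201.07443, 2022.

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{co:sc}}\label{ap:sc}

Take $T=\lceil9/((1-\gamma)^2\epsilon)\rceil$, so that $\cE_1\le\epsilon/3$. Since
$c_3\le3/((1-\gamma)\sqrt\ell)$, we have $\cE_4\le\epsilon/3$ whenever
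\[
\alpha\tau\le x:=\frac{\ell^2(1-\gamma)^6\epsilon^2}{(117f_{\max})^2}.
\]
A finite irreducible aperiodic chain converges geometrically in total variation
\cite[Theorem 4.9]{LP}, so $t_\alpha=\mathcal{O}(1+\log(1/\alpha))$. The requirement
can therefore be met with $1/\alpha=\mathcal{O}((n/x)\log(n/x))$. Finally,
\[
K=\tau+\Big\lceil\frac2{\alpha\ell}\log\frac{6c_3}{(1-\gamma)^2\epsilon}\Big\rceil
\]
gives $\cE_3\le\epsilon/3$. The algorithm reads at most $T(K+n)$ samples, which is of
the stated order. \qed

\section{The Actor Constant for Signed Rewards}\label{ap:sharp}

This appendix justifies the comments after Theorem~\ref{thm:NAC}. It is not used in
the proofs above. Let $m=|\cA|$.

\textbf{For $\beta=\log m$, the constant $3$ is necessary.} Take a single state,
$\Phi=I$, a uniform behavior policy, any $n$ satisfying \eqref{eq:n}, and $T=2$.
Then $\xi=0$ and $t_\alpha=0$. Fix $\eta\in(0,1/2)$. Give reward $1$ to one action,
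reward $2\eta$ to $\lfloor m^{1-\eta}\rfloor$ actions, and reward $-1$ to the rest.

Let $K\to\infty$ and then $\alpha\to0$. The terms $\cE_3$ and $\cE_4$ vanish,
whatever their numerical constants. By Theorem~\ref{thm:critic}, $\hat w_0$ tends in
mean square to $Q^{\pi_0}$, which is $\cR$ plus a constant. As $V^{\pi_\theta}$ is
bounded and continuous in $\theta$, the expectation $\E[V^{\pi_1}]$ tends to the
value of the policy with weights $m^{\cR(a)}$.

The three groups of actions have total weights $m$, $(1+o(1))m^{1+\eta}$ and at most
$1$. As $m\to\infty$, the mean reward thus tends to $2\eta$ under this policy, while
it tends to $-1$ under $\pi_0$. The expected optimality gap tends to
\[
\frac{2+(1-2\eta)}{(1-\gamma)T}.
\]
For any $C<3$, this exceeds $C/((1-\gamma)^2T)$ once $\eta$ and $\gamma$ are small.

\textbf{For $\beta\ge\frac12m\log m$, the constant $2$ suffices.} At any state, the
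uniform policy picks an optimal action with probability at least $1/m$. Relative to
a deterministic optimal policy, it loses at most $2-2/m$ in expected reward at the
first step, and at most $2$ at each later step. Hence
$\|V^*-V^{\pi_0}\|_\infty\le2/(1-\gamma)-2/m$. Since $\beta^{-1}\log m\le2/m$, the
first term in Proposition~\ref{prop:actor} is at most $2/(1-\gamma)^2$.
Theorem~\ref{thm:NAC} then holds with $\cE_1=2/((1-\gamma)^2T)$ for all rewards in
$[-1,1]$.

\end{document}
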